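\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Depth Limit of Wide Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite width theory describes a standard fully connected network only while its depth is small compared with its width. We determine the corresponding limit for deep linear convolutional networks with $n$ channels, Gaussian weights and a dense readout. On large $d$-dimensional grids, for inputs whose spectrum is spread out, the infinite width covariance, neural tangent kernel and gradient flow are all correct up to depth $d\,n\log n$, and they fail beyond it. The transition takes of order $n\sqrt{\log n}$ layers. During it the kernels remain deterministic and are multiplied by an explicit Gaussian profile. We also find the exact exponent with which the signal vanishes afterwards. The results on training follow from a general theorem: for a network that is linear in each layer, concentration of the feature covariance at initialization is equivalent to concentration of the tangent kernel and implies kernel dynamics, whatever the depth.
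\end{abstract}

\section{Introduction}

The infinite width limit is one of the few settings in which the training of a deep network can be solved. In this limit the outputs $F$ on a data set are Gaussian at initialization. Under gradient flow on a loss $\cL$ they obey
\begin{equation}\label{eq:lin}
\frac{dF}{dt}=-K\,\nabla\cL(F),
\end{equation}
where the neural tangent kernel (NTK) $K$ is deterministic and constant \cite{jacot,lee}. The limit is taken at fixed depth, so one needs to know how deep a network of width $n$ can be before the description fails.

For fully connected linear and ReLU networks with independent Gaussian weights, it fails by the time the depth $L$ is comparable to $n$. At that depth, norms of signals and gradients are log-normal \cite{hn-products} and the NTK is random \cite{hn-ntk,sk}. Hanin and Nica \cite{hn-ntk} asked how far this picture extends to other activations and architectures, naming convolutional networks (CNNs) in particular. There is evidence that it can change. Aitchison \cite{aitchison} found that in linear CNNs with spatially unstructured inputs, the variance of the kernel hardly grows with depth. His calculation is first order in $1/n$ and is meant for $L\ll n$, so it does not say where the infinite width description ends or what replaces it.

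We answer both questions for deep linear CNNs, at initialization and during training. The critical depth is $2n\log M$, where $M$ counts the spatial frequencies that the network treats as independent. On large grids $M=n^{d/2}$. In particular, finite width effects vanish at every fixed ratio $L/n$.

\paragraph{Primary contributions}
\begin{itemize}
\item We show that, at every depth, the feature covariance and the NTK are asymptotically equal to their infinite width values times one explicit number $p$. This number falls from $1$ to $0$ around depth $2n\log M$.
\item We prove that training follows Equation~\eqref{eq:lin} with this rescaled kernel. Thus about $L/(d\log L)$ channels are necessary and sufficient for a linear CNN of depth $L$ on a large grid to train as its infinite width limit does.
\item We compute the exponent with which the signal vanishes above the critical depth.
\item For all multilinear networks, we prove that concentration at initialization implies kernel dynamics. No relation between depth and width and no bound on the Hessian of the network is required.
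\end{itemize}

\section{Related work}

Infinite width CNNs were studied in \cite{novak,arora,xiao}, and the role of $L/n$ in fully connected networks in \cite{hr,hn-products,hn-ntk,sk,ryh}. Hanin and Rolnick \cite{hr} also state convolutional analogues of their ReLU results. The closest earlier work on our model is \cite{aitchison}. The recent preprint \cite{matveev} also concerns departures of CNNs from the NTK regime as depth and width grow together; we do not use it and have not compared its statements with ours in detail. Seleznova \cite{seleznova} studies the duration of the infinite width regime in linear recurrences. For the training of fully connected linear networks, Du and Hu \cite{duhu} prove convergence from Gaussian weights when the width is at least linear in the depth. Orthogonal weights remove this requirement \cite{hxp}.

We use several existing techniques. Andreassen and Dyer \cite{ad} write a linear CNN as a sum of fully connected networks with common weights, one for each sequence of filter offsets, and bound mixed correlation functions of the summands at fixed depth. We use their expansion to treat zero padding. Our main estimate concerns mixed correlation functions in the Fourier basis \cite{xiao,sedghi}, at depths far above the width. The sum over frequencies behaves like Derrida's random energy model \cite{derrida}. For independent summands, the failure of its law of large numbers is classical \cite{bkl,bbm}, and we use the usual truncated second moment method.

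For a Wiener chaos of fixed order, Nualart and Ortiz-Latorre \cite{nol} showed that asymptotic normality is equivalent to concentration of the squared gradient. Theorem~\ref{thm:multi}(a) is an analogue in which the order is unbounded and higher moments may diverge. Following a density along a flow goes back to Liouville, and to Cruzeiro \cite{cruzeiro} for Gaussian measures. It was used for generalization bounds in \cite{clerico}.

\section{Theory}

The pixels form a grid $\Lambda$, either the torus $(\Z/S\Z)^d$ or $\Z^d$. In the second case we set $S=\infty$. The filter $A\subset\Z^d$ is a box with at least two points along each axis, and $k=|A|$. An input is a finitely supported map $x:\Lambda\to\R^{n_0}$. The network is
\begin{equation}\label{eq:net}
h^0=x,\qquad h^{\ell+1}(u)=\frac1{\sqrt{nk}}\sum_{a\in A}W^\ell_a\,h^\ell(u+a),\qquad f(x)=\sum_u V(u)\cdot h^L(u).
\end{equation}
The matrices $W^0_a$ are $n\times n_0$ and the others are $n\times n$. The parameters $\theta=(W^0,\dots,W^{L-1},V)$ are initialized with independent standard Gaussian entries. Up to a rescaling of the input, this is the NTK parameterization. On $\Z^d$ we keep only the finitely many $V(u)$ that the inputs under consideration can reach.

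The feature covariance and the normalized NTK are
\begin{equation}\label{eq:kernels}
Q(x,x')=\langle h^L(x),h^L(x')\rangle,\qquad \Theta(x,x')=\frac{\nabla_\theta f(x)\cdot\nabla_\theta f(x')}{L+1},
\end{equation}
where $\langle\cdot,\cdot\rangle$ sums over pixels and channels. Given the hidden weights, $f$ is a centered Gaussian process with covariance $Q$. Both kernels have mean $\langle x,x'\rangle$, which is also their infinite width limit.

All limits are taken as $n\to\infty$ with $d$, $A$ and $n_0$ fixed, and with $S\to\infty$ or $S=\infty$. The depth $L\ge1$ and the inputs may depend on $n$. We write $d\omega$ for the uniform probability measure on the frequencies of $\Lambda$, and $\hat x(\omega)=\sum_u x(u)e^{-\ii\omega\cdot u}$.

\begin{definition}
A sequence of inputs is \emph{diffuse} if its power spectra are uniformly integrable:
\[
\lim_{B\to\infty}\ \sup_n\int|\hat x|^2\,\one\{|\hat x|^2>B\}\,d\omega=0 .
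\]
\end{definition}

Any fixed image, placed on $\Z^d$ or on a growing torus, is diffuse. So are normalized whitened images of any size. Diffuse inputs have bounded norms and form a vector space.

For training, fix $m$ and let $F=(f(x_1),\dots,f(x_m))$. Let $\cL:\R^m\to[0,\infty)$ be a fixed $C^2$ loss with bounded Hessian, such as the squared or logistic loss. Test points are the coordinates on which $\cL$ does not depend. We use the flow
\begin{equation}\label{eq:flow}
\frac{d\theta}{dt}=-\frac1{L+1}\nabla_\theta\cL(F),\qquad\text{so that}\qquad \frac{dF}{dt}=-\Theta(t)\nabla\cL(F).
\end{equation}
This learning rate makes the infinite width dynamics independent of depth.

With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{eq:p}
M=\min(S,\sqrt n)^d,\qquad \lambda=\log M,\qquad \tau=\frac Ln,\qquad L_c=2n\lambda,\qquad
p=\Phi\Big(\frac{\lambda-\tau/2}{\sqrt\tau}\Big).
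\end{equation}

\begin{thm}\label{thm:main}
Let $x_1,\dots,x_m$ be diffuse, let the depths $L$ be arbitrary, and put $K_{ab}=p\,\langle x_a,x_b\rangle$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] At initialization, $Q-K\to0$.
\item[(ii)] At initialization, $\Theta-K\to0$.
\item[(iii)] Let $F^{\rm lin}$ solve Equation~\eqref{eq:lin} with $F^{\rm lin}(0)=F(0)$. For every fixed $T$,
\begin{equation}\label{eq:train}
\int_0^T\|\Theta(t)-K\|\,dt\to0,\qquad \sup_{t\le T}|F(t)-F^{\rm lin}(t)|\to0 .
\end{equation}
\end{enumerate}
\end{thm}

If $L\le(1-\varepsilon)L_c$ then $p\to1$, and infinite width theory is correct. If $L\ge(1+\varepsilon)L_c$ then $p\to0$, and the outputs stay near zero on every bounded time interval. For $S\ge\sqrt n$ the transition is
\[
L=d\,n\log n+c\,n\sqrt{\log n}\qquad\Longrightarrow\qquad p\to\Phi\Big(-\frac{c}{2\sqrt d}\Big).
\]
Past the transition, the signal is polynomially small.

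\begin{thm}\label{thm:decay}
Let $\Lambda=\Z^d$, let $x\ne0$ be fixed, and let $L/L_c\to\beta\in(1,\infty)$. Then, in probability,
\[
\frac{\log Q(x,x)}{\log n}\to-\frac d2\big(\sqrt\beta-1\big)^2 .
\]
\end{thm}

The statements about $Q$ rest on two lemmas. The first expresses the CNN through fully connected networks with complex weights. For a frequency $\omega$ and a unit vector $v\in\mathbb C^{n_0}$, put
\[
\widehat W^\ell(\omega)=\frac1{\sqrt{nk}}\sum_{a\in A}e^{\ii\omega\cdot a}W^\ell_a,\qquad
Z(\omega,v)=\big|\widehat W^{L-1}(\omega)\cdots\widehat W^0(\omega)v\big|^2 .
\]

\begin{lemma}\label{lem:decomp}
Write $\hat x(\omega)=|\hat x(\omega)|\,v(\omega)$ with $|v(\omega)|=1$. Then
\[
Q(x,x)=\int|\hat x(\omega)|^2\,Z(\omega,v(\omega))\,d\omega .
\]
As functions of $L$, both $Z(\omega,v)$ and $Q(x,x)$ are martingales, with means $1$ and $\|x\|^2$.
\end{lemma}

\begin{proof}
The Fourier transform of Equation~\eqref{eq:net} is $\hat h^{\ell+1}(\omega)=\widehat W^\ell(\omega)\hat h^\ell(\omega)$, and Parseval's identity gives the formula. The layers are independent, and $\E|\widehat W^\ell(\omega)\psi|^2=|\psi|^2$ for every fixed $\psi$.
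\end{proof}

All frequencies use the same weights. The second lemma shows that their mixed correlation functions nevertheless factorize once the frequencies are slightly more than $n^{-1/2}$ apart. Let $\varphi(\omega)=k^{-1}\sum_{a\in A}e^{\ii\omega\cdot a}$.

\begin{definition}
A frequency $\omega$ is \emph{generic} if $|\varphi(2\omega)|^2\le1-\lambda^2/n$. Two generic frequencies are \emph{separated} if $|\varphi(\omega_1\pm\omega_2)|^2\le1-\lambda^2/n$ for both signs.
\end{definition}

For $\alpha\in(0,1]$ we associate with each $Z=Z(\omega,v)$ the variables
\begin{equation}\label{eq:Y}
Y=Z^\alpha e^{\alpha(1-\alpha)\tau/2},\qquad \xi=\frac{\log Z-(\alpha-\frac12)\tau}{\sqrt\tau}.
\end{equation}
We write $\Phi(I)$ for the standard normal measure of an interval $I$.

\begin{lemma}\label{lem:mixed}
Fix $\alpha\in(0,1]$, and suppose that $\tau\to\infty$ and $\tau=O(\lambda)$. Take either $r=1$ generic frequency or $r=2$ separated frequencies. Then
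\[
\E\prod_{i=1}^rY_i\,\one\{\xi_i\in I_i\}=\prod_{i=1}^r\Phi(I_i)+o(1),
\]
uniformly in the frequencies, the unit vectors and the intervals $I_i$.
\end{lemma}

These lemmas explain the formula for $p$. By the case $\alpha=1$, the mean of $Z$ is carried by values $\log Z\approx\tau/2+\sqrt\tau\,g$ with $g$ standard normal. Among roughly $M$ independent frequencies, the relevant values below $M$ occur often enough to average, while values above $M$ do not occur. The surviving fraction is therefore $\Pp(\tau/2+\sqrt\tau\,g\le\lambda)=p$. Lemma~\ref{lem:mixed} is proved in Appendix~\ref{app:mixed}. Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:decay} are proved in Appendix~\ref{app:sum}.

The variance of $Q$ does not locate the transition. For a unit one-pixel input and $S\le\sqrt n$, the kernel $Q$ is the average of $M$ variables $Z$. Each has $\E Z^2\ge(1+1/n)^L$ by Equation~\eqref{eq:sigma} below. Hence $\E Q^2$ diverges as soon as $L\ge(\frac12+\varepsilon)L_c$, although $Q\to1$ in probability up to $(1-\varepsilon)L_c$.

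\subsection{Evolution}

Kernel dynamics is usually proved by bounding the change of the NTK over a whole ball around the initialization. We instead show that the law of the trained weights is controlled by the law of the initial weights. The argument uses only the following structure.

\begin{definition}
A \emph{multilinear network} of depth $L$ on $m$ data points consists of vectors $h_1,\dots,h_m\in\R^D$, each linear in every one of the parameter blocks $W^0,\dots,W^{L-1}$, and outputs $f_a=V\cdot h_a$. All parameters are initialized as independent standard Gaussians. The matrices $Q$ and $\Theta$ and the flow are defined by Equations~\eqref{eq:kernels} and~\eqref{eq:flow}.
\end{definition}

\begin{thm}\label{thm:multi}
Consider a sequence of multilinear networks of arbitrary depths and dimensions, with $m$ fixed and $\E\tr Q$ bounded. Let $K$ be a bounded sequence of deterministic symmetric matrices.
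\begin{enumerate}
\item[(a)] At initialization, $Q-K\to0$ in probability if and only if $\Theta-K\to0$ in probability.
\item[(b)] In that case Equation~\eqref{eq:train} holds in probability for every fixed $T$.
\end{enumerate}
\end{thm}

The matrix $K$ need not be close to $\E Q$, which matters here whenever $p$ does not tend to $1$. Theorem~\ref{thm:multi} is proved in Appendix~\ref{app:multi}. The network in Equation~\eqref{eq:net} is multilinear, so parts (ii) and (iii) of Theorem~\ref{thm:main} follow from part (i).

\subsection{Padding and pooling}

Zero padding does not change the result on large images.

\begin{cor}
Suppose that $A=-A$ and that after every layer the activations outside a box in $\Z^d$ are set to zero. Let the inputs be supported in the box and diffuse on $\Z^d$. Suppose that, for every fixed $c$, their squared norm on the pixels within distance $c\sqrt L$ of the outside of the box tends to zero. Then Theorem~\ref{thm:main} holds with $M=n^{d/2}$.
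\end{cor}

\begin{proof}
Expand the network on $\Z^d$ over filter offsets, as in \cite{ad}:
\[
h^L(u)=(nk)^{-L/2}\sum_{a_0,\dots,a_{L-1}\in A}W^{L-1}_{a_{L-1}}\cdots W^0_{a_0}\,x(u+a_0+\dots+a_{L-1}).
\]
Distinct terms are orthogonal in $L^2$. Padding deletes the terms whose path leaves the box. Hence
\[
\E\|h^L-h^L_{\rm pad}\|^2=\sum_u|x(u)|^2\,\pi(u),
\]
where $\pi(u)$ is the probability that a walk from $u$ with uniform steps in $A$ leaves the box within $L$ steps. By Kolmogorov's inequality, $\pi(u)\le C/c^2$ when $u$ is farther than $c\sqrt L$ from the outside. The sum therefore tends to zero, and part (i) carries over. The padded network is multilinear, so Theorem~\ref{thm:multi} gives the other parts.
\end{proof}

Global average pooling does change the result. A pooled readout sees only $\omega=0$, and $\widehat W^\ell(0)$ has independent real Gaussian entries. The network is then fully connected, and its covariance is log-normal at fixed $L/n>0$ \cite{hn-products}. The same holds for a constant input on a torus. Thus neither the dense readout nor the assumption on the inputs can simply be dropped.

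\section{Discussion}

A linear CNN on a large grid follows its infinite width limit well past the depth at which a fully connected network stops doing so. When $n\ll L\le(1-\varepsilon)L_c$, any given frequency is almost entirely suppressed with high probability, by Equation~\eqref{eq:frac} below. Rare amplified frequencies compensate, so inner products of diffuse inputs are preserved and training is unchanged. The regime ends when the network runs out of such frequencies.

Our results concern linear activations, a fixed number of examples, and gradient flow on bounded time intervals. They are asymptotic in $\log M$, so the transition should be broad at practical sizes. We make no claim about nonlinear activations, which couple the frequencies. It also remains open to describe training above $L_c$ when the learning rate is raised to offset the decay in Theorem~\ref{thm:decay}.

\appendix

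\section{Mixed correlation functions at large depth}\label{app:mixed}

Here we prove Lemma~\ref{lem:mixed}. Write $\E_\ell$ for expectation given $W^0,\dots,W^{\ell-1}$. We write $X=O_*(a)$ if, for each fixed $q$ and all large $n$, $(\E_\ell|X|^q)^{1/q}\le C_qa$. Constants are deterministic and do not depend on the layer, the frequencies or the unit vectors. When $r=1$, terms with the index $2$ are omitted.

\paragraph{One layer.}
Let $\psi_i^\ell=\widehat W^{\ell-1}(\omega_i)\cdots\widehat W^0(\omega_i)v_i$. Given the earlier layers, the $n$ coordinates of the tuple $(\sqrt n\,\psi_i^{\ell+1}/|\psi^\ell_i|)_{i\le r}$ are independent copies of a centered tuple $(y_i)_{i\le r}$. Its real and imaginary parts are jointly Gaussian, and
\begin{equation}\label{eq:y}
\E_\ell\, y_iy_j=\varphi(\omega_i+\omega_j)\frac{(\psi_i^\ell)^T\psi_j^\ell}{|\psi_i^\ell||\psi_j^\ell|},\qquad
\E_\ell\, y_i\bar y_j=\varphi(\omega_i-\omega_j)\frac{(\psi_i^\ell)^T\bar\psi_j^\ell}{|\psi_i^\ell||\psi_j^\ell|}.
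\end{equation}
In particular $\E_\ell|y_i|^2=1$, so the vectors $\psi_i^\ell$ are almost surely nonzero. The ratio $R_i=|\psi_i^{\ell+1}|^2/|\psi_i^\ell|^2$ is an average of $n$ copies of $|y_i|^2$. By Isserlis' theorem,
\begin{equation}\label{eq:sigma}
\sigma_{ij}:=n\,\mathrm{Cov}_\ell(R_i,R_j)=|\E_\ell\, y_i\bar y_j|^2+|\E_\ell\, y_iy_j|^2,\qquad \sigma_{ii}\ge1.
\end{equation}
We measure the departure of $\sigma$ from the identity by
\[
\chi_\ell=\sum_{i\le j}(\sigma_{ij}-\delta_{ij})=|\E_\ell\, y_1\bar y_2|^2+\sum_{i\le j}|\E_\ell\, y_iy_j|^2\ \in[0,4].
\]

We have $R_i-1=O_*(n^{-1/2})$. Also $|y_i|^2=bg^2+(1-b)g'^2$ for independent standard normals $g,g'$ and some $b\in[\frac12,1]$. So $2nR_i$ is at least a chi-squared variable with $n$ degrees of freedom, which gives $1/R_i=O_*(1)$. In every Taylor expansion below, the derivatives in the remainder are bounded by polynomials in $O_*(1)$ variables, and H\"older's inequality controls the remainder. Expanding to second order gives
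\begin{equation}\label{eq:norm}
\log\E_\ell\prod_iR_i^\alpha=\frac1n\Big(-\frac{\alpha(1-\alpha)}2\sum_i\sigma_{ii}+\alpha^2\sigma_{12}\Big)+O(n^{-3/2}).
\end{equation}
We have not yet used any assumption on the frequencies. Taking $r=1$ and using $\sigma_{11}\ge1$, we get for every $\omega$ and $v$
\begin{equation}\label{eq:frac}
\E Z(\omega,v)^\alpha\le\exp\Big(-\frac{\alpha(1-\alpha)\tau}2+\frac{C\tau}{\sqrt n}\Big).
\end{equation}

\paragraph{Change of measure.}
Let $D_\ell=\prod_iR_i^\alpha/\E_\ell\prod_iR_i^\alpha$, and let $\widetilde\Pp$ have density $\prod_{\ell<L}D_\ell$. For a function $X$ of $W^0,\dots,W^\ell$ we have $\Et_\ell X=\E_\ell[D_\ell X]$, and
\begin{equation}\label{eq:D}
D_\ell=1+\alpha\sum_i(R_i-1)+O_*(1/n).
\end{equation}
Put $\Gamma_\ell=n^{-1}\sum_{j<\ell}\chi_j$. Summing Equation~\eqref{eq:norm} over the layers gives
\begin{equation}\label{eq:Pi}
\prod_iY_i=\Pi\,\frac{d\widetilde\Pp}{d\Pp},\qquad |\log\Pi|\le\Gamma_L+\frac{C\tau}{\sqrt n}.
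\end{equation}
The last term tends to zero because $\tau=O(\lambda)=O(\log n)$.

\paragraph{The overlaps stay small.}
By Equation~\eqref{eq:y} and the hypothesis on the frequencies, each of the at most four terms of $\chi_{\ell+1}$ is bounded by
\[
\Big(1-\frac{\lambda^2}n\Big)\frac{|\mu|^2}{R_iR_j}.
\]
Here $\mu$ is the average of the $n$ copies of $y_iy_j$ or of $y_1\bar y_2$, and $|\E_\ell\mu|^2$ is the matching term of $\chi_\ell$. Expanding around $(\E_\ell\mu,1,1)$,
\[
\frac{|\mu|^2}{R_iR_j}=|\E_\ell\mu|^2+X+O_*(1/n),\qquad \E_\ell X=0,\quad X=O_*(n^{-1/2}).
\]
Since $D_\ell-1=O_*(n^{-1/2})$, we have $\Et_\ell X=O(1/n)$. Therefore
\[
\Et_\ell\,\chi_{\ell+1}\le\Big(1-\frac{\lambda^2}n\Big)\chi_\ell+\frac Cn .
\]
Let $U_\ell=e^{\Gamma_\ell}(1+4\chi_\ell/\lambda^2)$. For large $n$,
\[
\Et_\ell U_{\ell+1}\le e^{\Gamma_\ell}\Big(1+\frac{2\chi_\ell}n\Big)\Big(1+\frac{4\chi_\ell}{\lambda^2}-\frac{4\chi_\ell}n+\frac{4C}{n\lambda^2}\Big)\le U_\ell\Big(1+\frac{4C}{n\lambda^2}\Big).
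\]
The second inequality holds because the long bracket is at most $2$, so that the factor $1+2\chi_\ell/n$ adds at most $4\chi_\ell/n$ to it. Iterating,
\[
1\le\Et e^{\Gamma_L}\le\Big(1+\frac{16}{\lambda^2}\Big)e^{4C\tau/\lambda^2}\to1 .
\]
Hence $\Et\Gamma_L\to0$, and Equation~\eqref{eq:Pi} gives $\Et|\Pi-1|\to0$.

\paragraph{Joint normality.}
We have $\log R_i=(R_i-1)-\frac12(R_i-1)^2+O_*(n^{-3/2})$. Together with Equations~\eqref{eq:sigma} and~\eqref{eq:D}, this gives
\begin{align*}
\Et_\ell\log R_i&=\frac{\alpha-\frac12}n+O\Big(\frac{\chi_\ell}n+n^{-3/2}\Big),\\
\widetilde{\mathrm{Cov}}_\ell(\log R_i,\log R_j)&=\frac{\delta_{ij}}n+O\Big(\frac{\chi_\ell}n+n^{-3/2}\Big),\qquad
\Et_\ell|\log R_i|^3=O(n^{-3/2}).
\end{align*}
Sum over the layers and divide by $\sqrt\tau$. Under $\widetilde\Pp$, the vector $(\xi_i)$ is a sum of martingale differences plus an error that tends to zero in probability. The sum of the conditional covariances tends to the identity in probability, and the sum of the third absolute moments tends to zero. Under these two conditions, the martingale central limit theorem \cite[Corollary 3.1]{hh}, applied to each linear combination, shows that $(\xi_i)$ tends to a standard normal vector. Consequently
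\[
\E\prod_iY_i\one\{\xi_i\in I_i\}=\Et\Big[\Pi\prod_i\one\{\xi_i\in I_i\}\Big]=\prod_i\Phi(I_i)+o(1).
\]
The limit law is continuous, so the error is uniform in the intervals. The argument applies to every admissible sequence of frequencies and unit vectors, so it is uniform in these too. \qed

\section{Summing over frequencies}\label{app:sum}

We need a law of large numbers for moderate values of $Z$ and a bound on its maximum.

\begin{lemma}\label{lem:lln}
Let $\alpha$ and $\tau$ be as in Lemma~\ref{lem:mixed}. Let $0\le\rho(\omega)\le B$ with $B$ fixed, and choose unit vectors $v(\omega)$ measurably. Suppose the interval $I$, which may depend on $n$, is such that $X=Y\one\{\xi\in I\}$ never exceeds $M/\lambda^{d+1}$. Then, in $L^2$,
\[
\int\rho X\,d\omega-\Phi(I)\int\rho\,d\omega\to0 .
\]
\end{lemma}

\begin{proof}
The filter has two adjacent points along every axis, so $1-|\varphi(\omega)|^2\ge c\,\mathrm{dist}(\omega,2\pi\Z^d)^2$. The frequencies that are not generic therefore lie in $2^d$ cubes of side $C\lambda/\sqrt n$. The generic frequencies that are not separated from a given generic one lie in two such cubes. Each cube has measure at most
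\[
(C\lambda/\sqrt n+1/S)^d\le C'\lambda^d/M .
\]
So the frequencies that are not generic contribute $O(1/\lambda)$ to $\int\rho X$, and we discard them. By Lemma~\ref{lem:mixed} with $r=1$, the remaining integral has mean $\Phi(I)\int\rho+o(1)$.

In its second moment, separated pairs contribute $(\Phi(I)\int\rho)^2+o(1)$, by the case $r=2$. For any other generic pair,
\[
\E X(\omega)X(\omega')\le \frac{M}{\lambda^{d+1}}\,\E X(\omega)\le \frac{2M}{\lambda^{d+1}}.
\]
These pairs have measure $O(\lambda^d/M)$, so they contribute $O(1/\lambda)$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $x$ be a fixed input on $\Z^d$ with $\|x\|=1$, and let $q(u)=\E|h^L(u)|^2$. For every $H\subset\Z^d$,
\begin{equation}\label{eq:l1}
\E\Big(\sum_{u\in H}|h^L(u)|\Big)^2\le CL^{d/2}\,q(H)^{1/2}.
\end{equation}
Moreover, on any of our grids, $\E\sup_{\omega,v}Z(\omega,v)\le C\min(S,\sqrt L)^d$.
\end{lemma}

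\begin{proof}
We have $\E|h^{\ell+1}(u)|^2=k^{-1}\sum_a\E|h^\ell(u+a)|^2$. So $q$ is the law after $L$ steps of a random walk with uniform steps in $-A$, started from the law $|x(u)|^2$. Let $\bar u$ be its mean and put $w(u)=\prod_j(1+(u_j-\bar u_j)^2/L)$. Then $\sum_u1/w(u)\le CL^{d/2}$ and $\sum_uq(u)w(u)^2\le C$. By the Minkowski and Cauchy--Schwarz inequalities, the left side of Equation~\eqref{eq:l1} is at most
\[
\Big(\sum_{u\in H}\sqrt{q(u)}\Big)^2\le\sum_u\frac1{w(u)}\sum_{u\in H}q(u)w(u)\le CL^{d/2}q(H)^{1/2}.
\]

Next, $Z(\omega,v)\le\sum_{c\le n_0}Z(\omega,e_c)$ for the standard basis $(e_c)$. For the one-pixel input with value $e_c$ on $\Z^d$,
\[
Z(\omega,e_c)=|\hat h^L(\omega)|^2\le\Big(\sum_u|h^L(u)|\Big)^2\qquad\text{for all }\omega\in\R^d.
\]
This gives the bound $CL^{d/2}$. A torus has $S^d$ frequencies and $\E Z=1$, which gives the bound $n_0S^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
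By polarization it suffices to treat $Q=Q(x,x)$. Passing to subsequences, we may assume that $(\lambda-\tau/2)/\sqrt\tau\to s\in[-\infty,\infty]$.

First let $s$ be finite, so that $\tau\sim2\lambda$. In Lemma~\ref{lem:decomp}, replacing $|\hat x|^2$ by $\rho=\min(|\hat x|^2,B)$ changes the integral by $\int(|\hat x|^2-B)_+$ in $L^1$. This is uniformly small for large $B$. So it is enough to show that $\int\rho Z-\Phi(s)\int\rho\to0$ in probability for fixed $B$.

Take $\alpha=1$ and $z_\pm=M\lambda^{\pm(d+1)}$. Both numbers $(\log z_\pm-\tau/2)/\sqrt\tau$ tend to $s$. We split the integral into three parts.
\begin{itemize}
\item The part with $Z\le z_-$ is $\Phi(s)\int\rho+o(1)$ in $L^2$, by Lemma~\ref{lem:lln}.
\item The part with $z_-<Z\le z_+$ has mean $o(1)$. For generic frequencies this follows from Lemma~\ref{lem:mixed}. The other frequencies have measure $o(1)$, and $\E Z=1$.
\item The part with $Z>z_+$ is empty with probability tending to one. Indeed, Lemma~\ref{lem:sup} gives $\Pp(\sup Z>z_+)\le C\lambda^{d/2}M/z_+\to0$.
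\end{itemize}
This proves the claim for finite $s$.

For infinite $s$, fix $s'\in\R$ and choose depths $L'$ for which the corresponding limit is $s'$. Let $Q'$ be the kernel at depth $L'$. Recall that $Q$ is a martingale in the depth, and note that $(\lambda-\tau/2)/\sqrt\tau$ decreases in $\tau$. If $s=+\infty$, then eventually $L\le L'$, and
\[
\E\big|Q-\|x\|^2\big|\le\E\big|Q'-\|x\|^2\big|=2\E(\|x\|^2-Q')_+=2(1-\Phi(s'))\|x\|^2+o(1).
\]
Let $s'\to+\infty$. If $s=-\infty$, then eventually $L\ge L'$, and
\[
\E\min(Q,1)\le\E\min(Q',1)\le\Phi(s')\|x\|^2+o(1).
\]
Let $s'\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Normalize $\|x\|=1$. Here $M=n^{d/2}$, $\tau\sim2\beta\lambda$, and $\rho=|\hat x|^2$ is bounded. We must show that $Q=M^{-(\sqrt\beta-1)^2+o(1)}$ with probability tending to one.

For the lower bound, fix $\alpha\in(0,\beta^{-1/2})$ and $I=[-1,1]$. When $\xi\in I$, Equation~\eqref{eq:Y} gives
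\[
Y\le e^{\alpha^2\tau/2+\sqrt\tau}=M^{\alpha^2\beta+o(1)},\qquad Z\ge Ye^{-(1-\alpha)^2\tau/2-\sqrt\tau}.
\]
The first inequality lets us apply Lemma~\ref{lem:lln}. The second then gives $Q\ge M^{-(1-\alpha)^2\beta+o(1)}$ with probability tending to one. Now let $\alpha\uparrow\beta^{-1/2}$.

For the upper bound, take $\alpha=\beta^{-1/2}$. By Equation~\eqref{eq:frac} and Markov's inequality, with probability tending to one,
\[
\int|\hat h^L|^{2\alpha}d\omega\le M^{-\alpha(1-\alpha)\beta+o(1)} .
\]
The cube of radius $\lambda\sqrt L$ around $\bar u$ has $M^{1+o(1)}$ points. Its complement $H$ satisfies $q(H)\le Ce^{-c\lambda^2}$ by Hoeffding's inequality. Use Cauchy--Schwarz inside the cube and Equation~\eqref{eq:l1} outside it. With probability tending to one,
\[
\sup_\omega|\hat h^L(\omega)|^2\le\Big(\sum_u|h^L(u)|\Big)^2\le M^{1+o(1)}Q+M^{-\beta}.
\]
If $Q\le M^{-\beta}$ there is nothing to prove. Otherwise,
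\[
Q\le\sup|\hat h^L|^{2(1-\alpha)}\int|\hat h^L|^{2\alpha}d\omega\le Q^{1-\alpha}M^{(1-\alpha)(1-\alpha\beta)+o(1)} .
\]
Solving for $Q$ finishes the proof, because $(1-\alpha)(1-\alpha\beta)/\alpha=-(\sqrt\beta-1)^2$.
\end{proof}

\section{Multilinear networks}\label{app:multi}

Here we prove Theorem~\ref{thm:multi}. We use the following facts about a standard Gaussian vector $g$. For any square matrix $G$, the form $X=g^TGg$ has mean $\tr G$ and variance at most $2\|G\|_F^2$. If $G$ is positive semidefinite, then
\begin{equation}\label{eq:quad}
\E X^2\le3(\tr G)^2,\qquad |\E e^{\ii X}|\le(1+4\|G\|_F^2)^{-1/4},\qquad \Pp(X\le B)\le e\Big(\frac{B}{2\tr G}\Big)^{1/2}.
\end{equation}
The first bound follows from the variance. For the other two, let $s_i$ be the eigenvalues of $G$. Then $|\E e^{\ii X}|=\prod_i(1+4s_i^2)^{-1/4}$, and $\Pp(X\le B)\le e\,\E e^{-X/B}=e\prod_i(1+2s_i/B)^{-1/2}$.

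For each block $j$, write $h_a=J_a^jW^j$, where the matrix $J^j_a$ depends only on the other hidden blocks. Put $G^j_{ab}=J^j_a(J^j_b)^T$. Then
\begin{equation}\label{eq:forms}
Q_{ab}=(W^j)^T(J_a^j)^TJ^j_bW^j,\qquad (L+1)\Theta_{ab}=Q_{ab}+\sum_{j<L}V^TG^j_{ab}V .
\end{equation}
Condition on the other blocks and apply the last bound in Equation~\eqref{eq:quad} to $Q_{aa}$. Since $\E\tr G^j_{aa}=\E Q_{aa}$, we obtain
\begin{equation}\label{eq:ui}
\E\big[(\tr G^j_{aa})^{3/2}\,\one\{Q_{aa}\le B\}\big]\le e\sqrt{B/2}\;\E Q_{aa}\le C\sqrt B .
\end{equation}
This supplies uniform integrability without any assumption on higher moments of $Q$.

\subsection{From the covariance to the tangent kernel}

Assume that $Q-K\to0$ in probability. All limits in this subsection hold for every choice $j=j(n)$, and hence uniformly in $j$.

We have $|\E e^{\ii Q_{aa}}|\to1$. Conditioning on the other blocks and using Equation~\eqref{eq:quad}, we get $\|G^j_{aa}\|_F\to0$ in probability. By the Cauchy--Schwarz inequality for the trace,
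\[
\max\big(\|(J^j_a)^TJ^j_b\|_F^2,\ \|G^j_{ab}\|_F^2\big)\le\|G^j_{aa}\|_F\|G^j_{bb}\|_F .
\]
Given the other blocks, $Q_{ab}$ and $V^TG^j_{ab}V$ have the same mean $\tr G^j_{ab}$, and their variances tend to zero in probability. It follows that $V^TG^j_{ab}V-K_{ab}\to0$ in probability.

Choose a constant $B_0\ge\sup_n\tr K$ and let $\cE=\{\theta:\tr Q\le B_0+2\}$. This event does not involve $V$, and $\Pp(\cE)\to1$. Note that
\[
2|V^TG^j_{ab}V|\le V^TG^j_{aa}V+V^TG^j_{bb}V,\qquad 2\|G^j_{ab}\|_F\le\tr G^j_{aa}+\tr G^j_{bb}.
\]
By Equations~\eqref{eq:quad} and~\eqref{eq:ui}, both left sides, multiplied by $\one_\cE$, are bounded in $L^{3/2}$. Hence
\[
\E\,\one_\cE|V^TG^j_{ab}V-K_{ab}|\to0,\qquad \E\,\one_\cE\|G^j_{ab}\|_F\to0 .
\]
Bounded convergence also gives $\E\,\one_\cE\|Q-K\|\to0$.

For training we need the rate at which $\tr Q$ moves. We have
\[
\nabla\tr Q\cdot\nabla f_b=2\sum_{j,a}h_a^TG^j_{ab}V,\qquad \E_V|h_a^TG^j_{ab}V|\le|h_a|\,\|G^j_{ab}\|_F,
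\]
and $|h_a|$ is bounded on $\cE$. Averaging over $j$ and using Equation~\eqref{eq:forms}, we conclude that
\begin{equation}\label{eq:err}
\E[\one_\cE\,\epsilon]\to0,\qquad\text{where}\qquad \epsilon(\theta)=\|\Theta-K\|+\frac1{L+1}\sum_b|\nabla\tr Q\cdot\nabla f_b| .
\end{equation}
In particular, $\Theta-K\to0$ in probability.

\subsection{From the tangent kernel to the covariance}

Assume that $\Theta-K\to0$ in probability. The vectors $h_a\pm h_b$ also define multilinear networks, so by polarization we may take $m=1$. Along subsequences we may assume that $K\to K_\infty$.

Put $\bar G=(L+1)^{-1}\sum_jG^j$, so that $\Theta=Q/(L+1)+V^T\bar GV$. Applying Equation~\eqref{eq:quad} to $V$ shows that $\|\bar G\|_F\to0$ in probability. Hence $\Theta^\circ:=Q/(L+1)+\tr\bar G\to K_\infty$ in probability.

For smooth compactly supported $\eta$, Gaussian integration by parts in $W^j$ gives
\[
\E[\eta(Q)Q]=\E[\eta(Q)\tr G^j]+2\E[\eta'(Q)\,h^TG^jh].
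\]
Summing over $j$ and dividing by $L+1$,
\[
\E[\eta(Q)(Q-\Theta^\circ)]=2\E[\eta'(Q)\,h^T\bar Gh].
\]
By Equation~\eqref{eq:ui}, $\one\{Q\le B\}\tr\bar G$ is bounded in $L^{3/2}$ for each $B$. So the right side tends to zero, and on the left we may replace $\Theta^\circ$ by $K_\infty$. Take $\eta(q)=(q-K_\infty)\eta_0(q)$ with an arbitrary cutoff $\eta_0\ge0$. Then $\E[\eta_0(Q)(Q-K_\infty)^2]\to0$. Since $\E Q$ is bounded, $Q\to K_\infty$ in probability. This completes part (a).

\subsection{Training}

Let $\mathbf b=-(L+1)^{-1}\nabla_\theta\cL(F)$ be the vector field of Equation~\eqref{eq:flow}. It is $C^1$. Since $\cL\ge0$, the energy identity for gradient flow gives
\[
|\theta(t)-\theta(0)|^2\le \frac{t\,\cL(F(0))}{L+1}.
\]
So the flow exists for all $t\ge0$, and $\Psi_t:\theta(0)\mapsto\theta(t)$ is a diffeomorphism onto its image.

Each $f_a$ is affine in every single parameter and homogeneous of degree $L+1$. Thus $\Delta f_a=0$ and $\theta\cdot\nabla f_a=(L+1)f_a$. These identities give
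\[
\operatorname{div}\mathbf b=-\tr(\nabla^2\cL\;\Theta),\qquad \theta\cdot\mathbf b=-F\cdot\nabla\cL .
\]
Let $\gamma$ be the standard Gaussian density on parameter space. By Liouville's formula,
\begin{equation}\label{eq:liouville}
\gamma(\theta)=\gamma(\Psi_t\theta)\,\det D\Psi_t(\theta)\,\exp\int_0^t\big[\tr(\nabla^2\cL\;\Theta)-F\cdot\nabla\cL\big](\Psi_s\theta)\,ds .
\end{equation}
Neither the depth nor the number of parameters appears explicitly in the exponent.

Fix $B$ and $\delta\in(0,1]$. Define
\[
\Omega_0=\{\theta:|F|\le B,\ \tr Q\le B_0+1\},\qquad
\Omega_t=\Big\{\theta\in\Omega_0:\int_0^t\epsilon(\Psi_s\theta)\,ds<\delta\Big\}.
\]
Let $t\le T$ and $\theta\in\Omega_t$. Then $\int_0^t\|\Theta(s)\|\,ds\le T\|K\|+1$. Since $\nabla\cL$ is Lipschitz, Gr\"onwall's inequality bounds $|F|$ and $|\nabla\cL(F)|$ on $[0,t]$ by a constant $C_1$ independent of $n$ and $\delta$. This has two consequences.
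\begin{itemize}
\item The exponent in Equation~\eqref{eq:liouville} is at most a constant $C_2$.
\item We have $|\frac{d}{ds}\tr Q|\le C_1\epsilon$. Choosing $\delta\le1/C_1$ ensures that $\Psi_t\theta\in\cE$.
\end{itemize}
Changing variables with Equation~\eqref{eq:liouville} now gives
\[
\int_{\Omega_t}\epsilon(\Psi_t\theta)\,\gamma(\theta)\,d\theta\le e^{C_2}\int_{\Psi_t(\Omega_t)}\epsilon(\theta')\,\gamma(\theta')\,d\theta'\le e^{C_2}\,\E[\one_\cE\,\epsilon].
\]
Integrating over $t\le T$ and using Equation~\eqref{eq:err},
\[
\E\Big[\one_{\Omega_0}\min\Big(\delta,\int_0^T\epsilon(\theta(t))\,dt\Big)\Big]\le Te^{C_2}\,\E[\one_\cE\,\epsilon]\to0 .
\]
Moreover $\E|F(0)|^2=\E\tr Q$ is bounded, so $\Pp(\Omega_0^c)\le C/B^2+o(1)$. As $B$ is arbitrary, $\int_0^T\|\Theta(t)-K\|\,dt\to0$ in probability.

Finally,
\[
\frac d{dt}(F-F^{\rm lin})=-K\big(\nabla\cL(F)-\nabla\cL(F^{\rm lin})\big)-(\Theta-K)\nabla\cL(F).
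\]
On $\Omega_T$, Gr\"onwall's inequality gives
\[
\sup_{t\le T}|F-F^{\rm lin}|\le C_3\int_0^T\|\Theta(t)-K\|\,dt,
\]
with $C_3$ independent of $n$. Since $\Pp(\Omega_0\setminus\Omega_T)\to0$, the second limit in Equation~\eqref{eq:train} follows. \qed

\end{document}
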